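# Random Audits Make Byzantine Workers a Lower-Order Term: Attack-Free Rates with Variance Reduction and Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Byz-VR-MARINA and its best known successor, Byz-DASHA-PAGE, solve non-convex finite-sum problems with compressed communication when a fraction $\delta$ of the workers is Byzantine. In both guarantees $\delta$ enters the leading term, so the speedup from the number $G$ of good workers stops at $G\approx1/\delta$ or earlier. We show that this loss can be avoided. Our method, Byz-AUDIT, uses the occasional full-gradient rounds to check its own estimate and to reweight the workers. Under the same assumptions on the problem, its rate after $K$ iterations is that of Byz-DASHA-PAGE with $\delta$ replaced by $\delta/\max\{1,pK\}$, where $p$ is the probability of a full-gradient round. The leading term is therefore the one known without attacks, and the limiting accuracy remains optimal. Under the Polyak-Łojasiewicz condition we obtain a linear rate that does not depend on $\delta$. A lower bound shows that the leading term of the parallel oracle complexity cannot be improved.

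## 1 Introduction

Training is distributed in order to gain speed from additional machines. In open or federated systems some of these machines may send arbitrary messages, and they are called *Byzantine*. The usual defence replaces the average by a robust aggregator, whose error grows with the spread of the good messages. Sampling and compression increase this spread and give the attackers room to hide.

Gorbunov et al. (2023) control the spread by variance reduction in their method Byz-VR-MARINA. Rammal et al. (2024) improve both its rate and its limiting accuracy with Byz-DASHA-PAGE, which has, to our knowledge, the best guarantee in this setting. In that guarantee the noise is multiplied by $\sqrt{1/G+\delta}$, whereas without attacks it is multiplied by $\sqrt{1/G}$. If one worker in ten is Byzantine, the bound is of the same order for ten thousand workers as for ten. For a related stochastic problem, Shi et al. (2025) prove that such a term is necessary for methods that see only the outputs of a per-round robust aggregator. This raises two questions.

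> **Q1:** *Can a method keep the attack-free leading term against a constant fraction of Byzantine workers, with heterogeneous private data and no data on the server?*
>
> **Q2:** *What is the best possible leading term of the oracle complexity?*

We answer Q1 positively and settle Q2 up to a numerical factor. Appendix A discusses earlier work in more detail.

**Table 1.** Iterations sufficient for $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$, up to numerical factors, for batch size $b\le m/2$. The quantities $p,\Lambda$ are defined in (2), and $c$ is the aggregator's constant. The first row understates the published bound (Appendix D.5).

| Method | Iterations | Reachable $\varepsilon^2$ | Requirement |
|---|---|---|---|
| Byz-VR-MARINA | $\frac{\Delta_0}{\varepsilon^2}\Big(L+\Lambda\sqrt{\frac1G+\frac{c\delta}{p}}\Big)$ | $c\delta\zeta^2/p$ | $c\delta B\lesssim p$ |
| Byz-DASHA-PAGE | $\frac{\Delta_0}{\varepsilon^2}\Big(L+\Lambda\sqrt{\frac1G+c\delta}\Big)$ | $c\delta\zeta^2$ | $c\delta B\lesssim1$ |
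| **Byz-AUDIT** | the smaller of the row above and $\frac{\Delta_0}{\varepsilon^2}\Big(L+\frac{\Lambda}{\sqrt G}\Big)+\frac{c\delta G}{p}$ | $c\delta\zeta^2$ | $c\delta B\lesssim1$ |

**Our Contributions.** A server communicates with $n$ workers. An unknown fixed set $\mathcal G$ of them is good, where $G=|\mathcal G|\ge\max\{2,(1-\delta)n\}$ and $0<\delta<1/2$. The objective on $\mathbb R^d$ is

$$f(x)=\frac1G\sum_{i\in\mathcal G}f_i(x),\qquad f_i(x)=\frac1m\sum_{j=1}^mf_{i,j}(x).$$

The server knows who sent each message. Byzantine workers may collude, and they may know all data and all good messages, including those of the current round. As in the analyses cited above, they cannot predict randomness that has not yet been drawn.

⋄ **An attack-free leading term.** In Theorem 2.1 the attackers add only $O(c\delta G/p)$ iterations, independently of $\varepsilon$. The bound is never worse in order than that of Byz-DASHA-PAGE. Its leading term is smaller by a factor of order $\sqrt{1+c\delta G}$ when $\Lambda\ge L\sqrt G$.

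⋄ **An attack-free linear rate.** Theorem 2.2 gives the corresponding result under the Polyak-Łojasiewicz condition.

⋄ **A matching lower bound.** Theorem 2.3 shows that the leading term of the parallel oracle complexity is optimal, even if all $f_i$ coincide and $\mathcal G$ is known.

## 2 Byz-AUDIT: Byzantine-Tolerant Variance Reduction with Audited Weights

**Robust aggregation.** For vectors $x_1,\dots,x_n$, let $\bar x=\frac1G\sum_{i\in\mathcal G}x_i$ and $V=\frac1G\sum_{i\in\mathcal G}\|x_i-\bar x\|^2$. We use a deterministic $(\delta,c)$-robust aggregator with $c\ge1$, that is, a map satisfying

$$\|\mathrm{ARAgg}(x_1,\dots,x_n)-\bar x\|^2\le\frac{c\delta}{G(G-1)}\sum_{i,l\in\mathcal G}\|x_i-x_l\|^2\le4c\delta V\tag{1}$$

for all inputs. The second inequality follows from $\sum_{i,l\in\mathcal G}\|x_i-x_l\|^2=2G^2V$. Appendix C explains why determinism loses no generality and gives an example with $c=O(1)$.

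**Compression.** The compressor satisfies $\mathbb E\mathcal Q(x)=x$ and $\mathbb E\|\mathcal Q(x)-x\|^2\le\omega\|x\|^2$. Its expected density is $\zeta_{\mathcal Q}=\sup_x\mathbb E\|\mathcal Q(x)\|_0$. Every compression and every minibatch uses fresh independent randomness.

**Assumptions.** We use the assumptions of Gorbunov et al. (2023), with the more general heterogeneity condition from their appendix. Write $\Delta_i(x,y)=\nabla f_i(x)-\nabla f_i(y)$. The following hold for all $x,y$.

**Assumption 2.1.** The function $f$ is $L$-smooth and $f_*=\inf f>-\infty$.

**Assumption 2.2.** $\frac1G\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le B\|\nabla f(x)\|^2+\zeta^2$.

**Assumption 2.3.** $\frac1G\sum_{i\in\mathcal G}\|\Delta_i(x,y)\|^2-\|\nabla f(x)-\nabla f(y)\|^2\le L_\pm^2\|x-y\|^2$.

**Assumption 2.4.** The estimators $\widehat\Delta_i(x,y)$ with batch size $b\le m$ are unbiased, and $\frac1G\sum_{i\in\mathcal G}\mathbb E\|\widehat\Delta_i(x,y)-\Delta_i(x,y)\|^2\le\frac{\mathcal L_\pm^2}{b}\|x-y\|^2$.

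We set $\Delta_0=f(x^0)-f_*$, $\alpha=1/(2\omega+1)$, and

$$p=\min\Big\{\frac bm,\frac1{1+\omega}\Big\},\qquad\Lambda^2=\frac{\mathcal L_\pm^2}{pb}+2\omega(2\omega+1)\Big(L^2+L_\pm^2+\frac{\mathcal L_\pm^2}{b}\Big).\tag{2}$$

**New Method: Byz-AUDIT.** The workers maintain a version of the DASHA-PAGE estimator (Tyurin & Richtárik, 2023). The server clips their estimates around a robust centre and takes a weighted average. Only afterwards does it decide whether to request full gradients *at the same point*. Such an audit reveals the approximate direction of the server's error, and the workers who pushed in that direction lose weight.

Let $\mathrm{unit}(v)=v/\|v\|$, with $\mathrm{unit}(0)=0$. Byzantine workers may replace each of their messages below by any vector.

**Algorithm 1.** $\mathrm{Run}(x^0,w^0,r,R,K)$, where $w^0$ is a positive probability vector on $[n]$.

1. Each worker sets $g_i^0=h_i^0=\nabla f_i(x^0)$ and sends $g_i^0$. Steps 2–5 are repeated for $k=0,\dots,K-1$.
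2. The server computes $a^k=\mathrm{ARAgg}(g_1^k,\dots,g_n^k)$ and
$$z_i^k=\frac{g_i^k-a^k}{\max\{R,\|g_i^k-a^k\|\}}.$$
If $\sum_{i=1}^n\|z_i^k\|^2>2\delta n$, it resets all $z_i^k$ to $0$.
3. The server sets $g^k=a^k+R\sum_{i=1}^nw_i^kz_i^k$ and $x^{k+1}=x^k-r\,\mathrm{unit}(g^k)$. It then draws $c_k\sim\mathrm{Be}(p)$ and broadcasts $x^{k+1}$ and $c_k$.
4. If $c_k=0$, then $(\tilde g_i^k,\tilde h_i^k,w_i^{k+1})=(g_i^k,h_i^k,w_i^k)$. If $c_k=1$, each worker sets $\tilde g_i^k=\tilde h_i^k=\nabla f_i(x^k)$ and sends this vector. The server then computes $y^k=\mathrm{ARAgg}(\tilde g_1^k,\dots,\tilde g_n^k)$ and the probability vector
$$w_i^{k+1}\propto w_i^k\Big(1-\tfrac12\big\langle\mathrm{unit}(g^k-y^k),z_i^k\big\rangle\Big).\tag{3}$$
5. With $\widehat\Delta_i^k=\widehat\Delta_i(x^{k+1},x^k)$, each worker sets
$$h_i^{k+1}=\tilde h_i^k+\widehat\Delta_i^k,\qquad g_i^{k+1}=\tilde g_i^k+\mathcal Q\big(\widehat\Delta_i^k-\alpha(\tilde g_i^k-\tilde h_i^k)\big).$$
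It sends the compressed term, from which the server recovers $g_i^{k+1}$.
6. The server draws $\hat x$ uniformly from $x^0,\dots,x^{K-1}$ and requests full gradients at $\hat x$. The *score* $Y$ of $\hat x$ is the norm of their robust aggregate. The output is $(\hat x,Y,w^K)$.

**Byz-AUDIT** calls Algorithm 1 twice, each time from $x^0$ with uniform weights, and returns the point with the smaller score.

An iteration takes at most two communication rounds. In expectation, a worker makes $O(b)$ oracle calls and sends at most $2\zeta_{\mathcal Q}$ coordinates per iteration (Appendix B). Each call also has a full-gradient round at its start and at its end. These costs have the same order as those of the other methods in Table 1.

**Challenges in removing $\delta$ from the leading term.** The data are private, so a reported gradient cannot be recomputed, and attackers can lie during audits too. Good workers have only second-moment bounds, so a large deviation does not prove that a worker is Byzantine. We therefore never try to identify anyone. We show that any error beyond the attack-free and heterogeneity levels lowers, in expectation, the relative entropy between the uniform distribution on $\mathcal G$ and the weights. This entropy starts at $2\delta$ or less and stays non-negative. The attackers thus have a single budget for the whole run.

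**General Non-Convex Functions.** The next theorem is the main result. Proofs are in Appendices C and D.

**Theorem 2.1.** *Let Assumptions 2.1–2.4 hold with $c\delta B\le36^{-2}$. For $K\ge1$ and $\tau>0$, set*

$$\delta_K=\frac{\delta}{\max\{1,pK\}},\qquad\gamma=\frac1{L+\Lambda\sqrt{1/G+c\delta_K}},\qquad r=\gamma\tau,\qquad R=\frac{\tau pK}{\delta}.$$

*Against every Byzantine strategy, the output of Byz-AUDIT satisfies*

$$\big(\mathbb E\|\nabla f(\hat x)\|^2\big)^{1/2}\le\frac{3\Delta_0}{\gamma\tau K}+54\tau+45\sqrt{c\delta}\,\zeta.\tag{4}$$

*In particular, $\tau^2=\Delta_0/(\gamma K)$ gives*

$$\mathbb E\|\nabla f(\hat x)\|^2=O\left(\frac{\Delta_0}{K}\left(L+\Lambda\sqrt{\frac1G+\frac{c\delta}{\max\{1,pK\}}}\right)+c\delta\zeta^2\right).$$

*For $\varepsilon\ge90\sqrt{c\delta}\,\zeta$ and $\tau=\varepsilon/120$, the guarantee $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ holds with*

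$$K=O\left(1+\frac{\Delta_0}{\varepsilon^2}\Big(L+\frac\Lambda{\sqrt G}\Big)+\min\Big\{T\sqrt{c\delta},\ \Big(\frac{c\delta T^2}{p}\Big)^{1/3},\ \frac{c\delta G}{p}\Big\}\right),\qquad T=\frac{\Lambda\Delta_0}{\varepsilon^2}.\tag{5}$$

The first entry of the minimum recovers the complexity of Byz-DASHA-PAGE. The second is smaller as soon as the first exceeds $1/p$, the expected time between two audits. The third shows that the attackers cost at most $O(c\delta G)$ such periods in total. An error of order $\delta\zeta^2$ is unavoidable (Karimireddy et al., 2022), so the limiting accuracy is optimal when $c=O(1)$. The parameters in (4) do not depend on $B$ or $\zeta$.

**Functions Satisfying the Polyak-Łojasiewicz (PŁ) Condition.**

**Assumption 2.5.** For some $\mu>0$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f_*)$.

Here we restart Algorithm 1 and keep the weights between calls. Fix $\eta\ge1/G$, and set $\gamma=1/(L+\Lambda\sqrt\eta)$ and $K=\lceil200^2/(\gamma\mu)+1/p\rceil$. Start from $x=x^0$, its score $Y$, and uniform weights $w$. While $Y>\sqrt{\mu\varepsilon}$, do the following:

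- Call $\mathrm{Run}(x,w,\gamma\tau,c\tau/\eta,K)$ with $\tau=Y/200$.
- Replace $w$ by the returned weights.
- Replace $(x,Y)$ by the returned point and score if that score is smaller.

**Theorem 2.2.** *Let Assumptions 2.1–2.5 hold with $c\delta B\le36^{-2}$, and let $\varepsilon>0$ satisfy $\varepsilon\ge200^2c\delta\zeta^2/\mu$. Almost surely, the restarted method stops at a point with $f(x)-f_*\le\varepsilon$. Its expected number of iterations is*

$$O\left(\Big(\frac{L+\Lambda\sqrt\eta}{\mu}+\frac1p\Big)\log\Big(2+\frac{L\Delta_0}{\mu\varepsilon}\Big)+\frac{c\delta}{\eta p}\right).$$

For $\eta=1/G$, the coefficient of the logarithm does not depend on $\delta$. Compared with the PŁ bound for Byz-VR-MARINA, there is an extra factor $L/\mu$ inside the logarithm.

**Optimality of the Leading Term.** In one unit of *parallel time*, each worker may evaluate one gradient $\nabla f_{i,j}(x)$. The points and indices may be chosen adaptively and at random, and communication is free.

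Take $\omega=0$ in Theorem 2.1. Uniform sampling with $b=1$ gives $\Lambda=\sqrt m\,\mathcal L_\pm$, and exact differences with $b=m$ give $\Lambda=0$. The better of these choices has expected parallel time

$$O\Big(\mathcal T+(1+c\delta G)m\Big),\qquad\mathcal T=\frac{\Delta_0}{\varepsilon^2}\min\Big\{L+\mathcal L_\pm\sqrt{\frac mG},\ mL\Big\}.$$

**Theorem 2.3.** *There is a numerical constant $c_0>0$ such that the following holds. Let $m\ge2$ and $0<\varepsilon^2\le c_0\Delta_0\min\{L,\mathcal L_\pm/\sqrt{mG}\}$. Consider the problems, in any dimension, with $f_i=f$ for all $i\in\mathcal G$ and $f(0)-f_*\le\Delta_0$ that satisfy Assumptions 2.1 and 2.4 under uniform sampling. Any algorithm achieving $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ on all of them needs expected parallel time $\Omega(\mathcal T)$ on one of them, even if it knows $\mathcal G$.*

These problems have $B=\zeta=L_\pm=0$, so they belong to the class for every value of these three parameters.

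**Limitations.** We do not prove that the additive term is tight or that the dependence on $\omega$ is optimal. The numerical constants, including the threshold on $c\delta B$, are worse than those of Rammal et al. (2024). The method requires a fixed set of attackers and an accuracy scale $\tau$. We report no experiments.

## A Detailed Related Work

**Byzantine-robustness.** The closest results are those of Gorbunov et al. (2023) and Rammal et al. (2024). Li et al. (2026) treat contractive compressors and noise of bounded variance, and the robustness coefficient remains in their leading terms. Alistarh et al. (2018) and Allen-Zhu et al. (2021) filter workers by their history. They assume identically distributed data and almost surely bounded noise, and they keep a leading term proportional to $\delta^2$. The lower bound of Shi et al. (2025) does not cover our method, because our server uses the individual messages as well as their robust aggregate.

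**Checks and trust scores.** The idea that random checks can push the attackers into a lower-order term appears in BTARD-SGD (Gorbunov et al., 2022). There, workers recompute each other's gradients, which requires shared data. Molodtsov et al. (2025) learn aggregation weights from a trusted dataset on the server. Our audits need neither resource.

**Tools.** Step 2 uses centered clipping (Karimireddy et al., 2021). Update (3) and its logarithmic potential come from the Prod algorithm (Cesa-Bianchi et al., 2007). Regret minimization over sample weights is known in static robust mean estimation (Hopkins et al., 2020). Normalized steps are combined with a recursive estimator in SPIDER (Fang et al., 2018).

**Lower bounds.** The hard function in Theorem 2.3 is, up to constants, the dense weak hiding chain of Peng et al. (2026), who treat a single machine. Chains of this kind go back to Carmon et al. (2020). We extend the bound to $G$ parallel workers with identical objectives, using Gaussian masks that sum to zero on each worker.

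## B Useful Facts

We use $\log(1+t)\le t$ for $t>-1$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$.

For all vectors $v,g$ we have $\langle v,\mathrm{unit}(g)\rangle\ge\|g\|-\|g-v\|\ge\|v\|-2\|g-v\|$. By smoothness,

$$f(x^{k+1})\le f(x^k)-r\|\nabla f(x^k)\|+2r\|g^k-\nabla f(x^k)\|+\tfrac12Lr^2.\tag{6}$$

For the all-ones vector $\mathbf 1$, Cauchy–Schwarz gives $d=\mathbb E\langle\mathcal Q(\mathbf 1),\mathbf 1\rangle\le\sqrt{\zeta_{\mathcal Q}(1+\omega)d}$. Hence $pd\le\zeta_{\mathcal Q}$ for every unbiased compressor. Audits therefore add at most $\zeta_{\mathcal Q}$ coordinates and $pm\le b$ oracle calls per iteration in expectation.

## C Further Details on Robust Aggregation

**Deterministic aggregators.** If a randomized rule satisfies (1) in expectation, then its mean over its internal randomness satisfies (1) by Jensen's inequality. An efficient example is the coordinate-wise trimmed mean. Allouah et al. (2023) show that its squared distance to the mean of any $n-\lfloor\delta n\rfloor$ inputs is at most $\frac{6\delta}{1-2\delta}\big(1+\frac{\delta}{1-2\delta}\big)$ times their empirical variance. Averaging over such subsets of $\mathcal G$ gives (1), with $c=O(1)$ when $\delta$ is bounded away from $1/2$.

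**Scores.** Write $\zeta_\delta=\sqrt{c\delta}\,\zeta$. If $c\delta B\le36^{-2}$, then (1) and Assumption 2.2 show that the score $Y$ of any point $x$ satisfies

$$\big|Y-\|\nabla f(x)\|\big|\le\tfrac1{18}\|\nabla f(x)\|+2\zeta_\delta.\tag{7}$$

**Robustness via audits.** Define

$$\Phi(w)=\frac1G\sum_{i\in\mathcal G}\log\frac1{Gw_i},\qquad\psi(V)=\sqrt{12}\,\min\Big\{\frac{cV}{R},\sqrt{c\delta V}\Big\}.$$

Jensen's inequality gives $\Phi(w)\ge-\log\sum_{i\in\mathcal G}w_i\ge0$. For uniform weights, $\Phi(w)=\log(n/G)\le2\delta$. The function $\psi$ is increasing and concave with $\psi(0)=0$, so it is subadditive.

**Lemma C.1 (One audit).** *Take any vectors $g_1,\dots,g_n,y$ and any positive probability vector $w$. Form $a,z_i,g$ as in steps 2–3, and let $w^+$ be the result of (3). Let $\bar g$ and $V$ be the mean and the empirical variance of $(g_i)_{i\in\mathcal G}$. Then*

$$\|g-y\|\le\|\bar g-y\|+\psi(V)+2R\big(\Phi(w)-\Phi(w^+)\big).$$

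*Proof.* Put $v_i=g_i-a$. By (1), $c\ge1$ and $\delta<1/2$,

$$S:=\frac1G\sum_{i\in\mathcal G}\|v_i\|^2=V+\|a-\bar g\|^2\le3cV.$$

*Case 1: the reset in step 2 occurs.* Then $g=a$ and $w^+=w$. Before the reset, the Byzantine workers contribute at most $\delta n$ to $\sum_i\|z_i\|^2$, so the good workers contribute more than $\delta G$. Since $\|z_i\|\le\|v_i\|/R$, this gives $\delta R^2<S\le3cV$. Therefore

$$\|a-\bar g\|\le2\sqrt{c\delta V}\le\sqrt{12}\,cV/R.$$

Thus $\|g-\bar g\|\le\psi(V)$, and the triangle inequality proves the claim.

*Case 2: there is no reset.* Let $u=\mathrm{unit}(g-y)$ and $\ell_i=\langle u,z_i\rangle\in[-1,1]$. The logarithmic inequalities of Appendix B give

$$\begin{aligned}\Phi(w^+)-\Phi(w)&=\log\Big(1-\frac12\sum_{i=1}^nw_i\ell_i\Big)-\frac1G\sum_{i\in\mathcal G}\log\Big(1-\frac{\ell_i}2\Big)\\&\le-\frac12\sum_{i=1}^nw_i\ell_i+\frac1G\sum_{i\in\mathcal G}\Big(\frac{\ell_i}2+\frac{\ell_i^2}4\Big).\end{aligned}$$

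Since $\langle u,g-\bar g\rangle=R\sum_{i=1}^nw_i\ell_i-\frac1G\sum_{i\in\mathcal G}\langle u,v_i\rangle$, it follows that

$$\langle u,g-\bar g\rangle\le2R\big(\Phi(w)-\Phi(w^+)\big)+\frac1G\sum_{i\in\mathcal G}\big(\|Rz_i-v_i\|+R\|z_i\|^2\big).$$

Each summand in the last sum equals $\|v_i\|\|z_i\|$, as one checks separately for $\|v_i\|\le R$ and $\|v_i\|>R$. Their average is therefore at most $S/R\le3cV/R$. Because there was no reset, we also have $\frac1G\sum_{i\in\mathcal G}\|z_i\|^2\le2\delta n/G\le4\delta$. By Cauchy–Schwarz, the same average is at most $\sqrt{4\delta S}\le\sqrt{12c\delta V}$. Hence it is at most $\psi(V)$.

Finally, $\|g-y\|=\langle u,g-y\rangle\le\langle u,g-\bar g\rangle+\|\bar g-y\|$. ∎

## D Missing Proofs and Details From Section 2

### D.1 Key Lemmas

Assumptions 2.1–2.4 hold throughout this subsection. For $i\in\mathcal G$, let $e_i^k=g_i^k-\nabla f_i(x^k)$, and let $\bar e^k$ be the mean of these vectors.

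**Lemma D.1 (Bound on the variance).** *For every $k$,*

$$\frac1G\sum_{i\in\mathcal G}\mathbb E\|e_i^k\|^2\le\Lambda^2r^2,\qquad\mathbb E\|\bar e^k\|^2\le\frac{\Lambda^2r^2}{G}.$$

*Proof.* Write $e_i^k=\xi_i^k+\chi_i^k$, where $\xi_i^k=h_i^k-\nabla f_i(x^k)$ and $\chi_i^k=g_i^k-h_i^k$. Both vanish at $k=0$. Define

$$\nu_i^k=\widehat\Delta_i^k-\Delta_i(x^{k+1},x^k),\qquad s_i^k=\widehat\Delta_i^k-\alpha(1-c_k)\chi_i^k,\qquad q_i^k=\mathcal Q(s_i^k)-s_i^k.$$

Steps 4–5 give

$$\xi_i^{k+1}=(1-c_k)\xi_i^k+\nu_i^k,\qquad\chi_i^{k+1}=(1-\alpha)(1-c_k)\chi_i^k+q_i^k.$$

Given the history before step 5, the $\nu_i^k$ are independent and centred. Given the minibatches as well, the $q_i^k$ are independent and centred. The coin $c_k$ is independent of all $\xi_i^k,\chi_i^k$. By induction on $k$, any two distinct members of the family $\{\xi_i^k,\chi_i^k:i\in\mathcal G\}$ have expected inner product zero.

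Let $P_k$ and $Q_k$ be the averages over $\mathcal G$ of $\mathbb E\|\xi_i^k\|^2$ and $\mathbb E\|\chi_i^k\|^2$. Put $\widetilde L^2=L^2+L_\pm^2+\mathcal L_\pm^2/b$. Since $\|x^{k+1}-x^k\|\le r$, the assumptions give $\frac1G\sum_{i\in\mathcal G}\mathbb E\|\widehat\Delta_i^k\|^2\le\widetilde L^2r^2$, and

$$\begin{aligned}P_{k+1}&\le(1-p)P_k+\mathcal L_\pm^2r^2/b,\\Q_{k+1}&\le\big((1-\alpha)^2+2\omega\alpha^2\big)Q_k+2\omega\widetilde L^2r^2=(1-\alpha)Q_k+2\omega\widetilde L^2r^2.\end{aligned}$$

Hence $P_k+Q_k\le\Lambda^2r^2$. Both claims now follow from orthogonality. ∎

**Lemma D.2 (One run).** *Suppose that $c\delta B\le36^{-2}$, $r=\gamma\tau$, $\gamma(L+\Lambda/\sqrt G)\le1$ and $\psi(2\Lambda^2r^2)\le7\tau$. For any $x^0$, any $w^0$ and any Byzantine strategy, Algorithm 1 satisfies*

$$\mathbb E\|\nabla f(\hat x)\|\le\frac{2(f(x^0)-f_*)}{\gamma\tau K}+32\tau+36\zeta_\delta+\frac{8R}{pK}\,\mathbb E\big[\Phi(w^0)-\Phi(w^K)\big].$$

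*Proof.* Write $\Phi_k=\Phi(w^k)$ and $H_k=B\|\nabla f(x^k)\|^2+\zeta^2$. Let $V_k$ be the empirical variance of $(g_i^k)_{i\in\mathcal G}$. All expectations below are finite, because $\|x^k-x^0\|\le kr$, $\|g^k-a^k\|\le R$ and $|\Phi_{k+1}-\Phi_k|\le\log3$.

If $c_k=1$, then (1) gives $\|y^k-\nabla f(x^k)\|\le2\sqrt{c\delta H_k}$, whatever the attackers report. If $c_k=0$, then $\Phi_{k+1}=\Phi_k$. Lemma C.1 and the triangle inequality therefore give, in both cases,

$$c_k\|g^k-\nabla f(x^k)\|\le c_k\Big(\|\bar e^k\|+4\sqrt{c\delta H_k}+\psi(V_k)\Big)+2R(\Phi_k-\Phi_{k+1}).\tag{8}$$

Next, $V_k\le\frac1G\sum_{i\in\mathcal G}\|g_i^k-\nabla f(x^k)\|^2\le\frac2G\sum_{i\in\mathcal G}\|e_i^k\|^2+2H_k$. By subadditivity, Jensen's inequality and Lemma D.1,

$$\mathbb E\psi(V_k)\le\psi(2\Lambda^2r^2)+\mathbb E\sqrt{24c\delta H_k}\le7\tau+5\,\mathbb E\sqrt{c\delta H_k}.$$

Every factor multiplying $c_k$ in (8) is determined before $c_k$ is drawn. Take expectations, divide by $p$, and use $\sqrt{c\delta H_k}\le\frac1{36}\|\nabla f(x^k)\|+\zeta_\delta$. This yields

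$$\mathbb E\|g^k-\nabla f(x^k)\|\le\frac{\Lambda r}{\sqrt G}+7\tau+9\zeta_\delta+\frac14\mathbb E\|\nabla f(x^k)\|+\frac{2R}p\mathbb E[\Phi_k-\Phi_{k+1}].$$

Substituting into (6) and rearranging, we obtain

$$\mathbb E\|\nabla f(x^k)\|\le\frac2r\mathbb E\big[f(x^k)-f(x^{k+1})\big]+Lr+\frac{4\Lambda r}{\sqrt G}+28\tau+36\zeta_\delta+\frac{8R}p\mathbb E[\Phi_k-\Phi_{k+1}].$$

Since $Lr+4\Lambda r/\sqrt G\le4\tau$, averaging over $k$ completes the proof. ∎

### D.2 General Non-Convex Functions

*Proof of Theorem 2.1.* We first check the hypotheses of Lemma D.2. The choice of $\gamma$ gives $\gamma(L+\Lambda/\sqrt G)\le1$ and $c\delta_K\Lambda^2\gamma^2\le1$. If $pK\ge1$, the first branch of $\psi$ gives

$$\psi(2\Lambda^2r^2)\le2\sqrt{12}\,c\delta_K\Lambda^2\gamma^2\tau\le7\tau.$$

If $pK<1$, then $\delta_K=\delta$, and the second branch gives $\psi(2\Lambda^2r^2)\le\sqrt{24}\,\tau\le7\tau$.

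Let $X_1,X_2$ be the gradient norms at the outputs of the two calls. Since $\Phi(w^0)\le2\delta$ and $\Phi\ge0$, Lemma D.2 gives

$$\mathbb EX_1\le U:=\frac{2\Delta_0}{\gamma\tau K}+48\tau+36\zeta_\delta.$$

The lemma holds for every strategy, so also $\mathbb E[X_2\mid\text{first call}]\le U$. Consequently,

$$\mathbb E\big[\min\{X_1,X_2\}^2\big]\le\mathbb E[X_1X_2]\le U^2.$$

By (7), the point with the smaller score satisfies

$$\|\nabla f(\hat x)\|\le\tfrac{18}{17}\big(\min\{Y_1,Y_2\}+2\zeta_\delta\big)\le\tfrac{19}{17}\min\{X_1,X_2\}+\tfrac{72}{17}\zeta_\delta.$$

Minkowski's inequality now gives (4).

To prove (5), take $\tau=\varepsilon/120$. If $K\ge\Delta_0/(\gamma\tau^2)$, the right-hand side of (4) is at most $57\tau+\varepsilon/2\le\varepsilon$. Put $C=120^2$ and $K_0=\Delta_0(L+\Lambda/\sqrt G)/\varepsilon^2$. It suffices to have

$$K\ge2CK_0\qquad\text{and}\qquad K\ge2CT\sqrt{c\delta_K}.$$

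Given the first inequality, each of the following conditions implies the second:

- $K\ge2CT\sqrt{c\delta}$, because $\delta_K\le\delta$.
- $K^3\ge4C^2T^2c\delta/p$, because $\delta_K\le\delta/(pK)$.
- $K\ge c\delta G/p$, because then $T\sqrt{c\delta_K}\le T/\sqrt G\le K_0$. ∎

### D.3 Functions Satisfying the Polyak-Łojasiewicz Condition

*Proof of Theorem 2.2.* Put $\theta=\sqrt{\mu\varepsilon}$, so that $\zeta_\delta\le\theta/200$. By (7) and the PŁ condition, a point $x$ with score $Y$ satisfies

$$f(x)-f_*\le\frac1{2\mu}\Big(\frac{18}{17}\Big)^2\Big(Y+\frac\theta{100}\Big)^2\le\frac{\max\{Y,\theta\}^2}{\mu}.\tag{9}$$

This proves the accuracy claim at termination.

Let $Y_s$ and $\phi_s$ be the stored score and the value of $\Phi$ after $s$ calls. Let $\mathbb E_s$ denote expectation given the history at that time, and let $S=\inf\{s:Y_s\le\theta\}$. We may assume $Y_0>\theta$.

On the event $s<S$, the next call uses $\tau=Y_s/200\ge\zeta_\delta$. Lemma D.2 applies, because $\psi(2\Lambda^2r^2)\le2\sqrt{12}\,\eta\Lambda^2\gamma^2\tau\le7\tau$. By (9) and the choice of $K$, its first term is at most $2\tau$. Thus

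$$\mathbb E_s\|\nabla f(\hat x)\|\le70\tau+\frac{8c\tau}{\eta pK}\mathbb E_s[\phi_s-\phi_{s+1}].$$

By (7), $Y_{s+1}\le\frac{19}{18}\|\nabla f(\hat x)\|+2\tau$. Set $\beta=\frac{19}{18}\cdot\frac{8c}{200\eta pK}$. Since $\frac{19}{18}\cdot70+2<100$, we get

$$\frac12\le\mathbb E_s\Big[1-\frac{Y_{s+1}}{Y_s}+\beta(\phi_s-\phi_{s+1})\Big]\qquad\text{on }\{s<S\}.\tag{10}$$

For $s+1<S$ we have $1-Y_{s+1}/Y_s\le\log(Y_s/Y_{s+1})$ and $Y_{s+1}>\theta$. For $s+1=S$ the same term is at most $1$. Sum (10) over $s<\min\{S,N\}$, take expectations, and let $N\to\infty$. Since $\phi_0\le2\delta$ and $\phi_s\ge0$,

$$\mathbb ES\le2+2\log(Y_0/\theta)+4\beta\delta.$$

In particular, $S$ is finite almost surely. Smoothness and (7) give $Y_0\le\frac{19}{18}\sqrt{2L\Delta_0}+\theta/100$. Multiplying by $K$ proves the bound. ∎

Since $K\ge1/p$, the two extra full-gradient rounds in each call change the expected cost only by a numerical factor.

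### D.4 The Lower Bound

*Proof of Theorem 2.3.* The Byzantine workers stay silent.

**Construction.** Fix a smooth non-decreasing function $\Gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $x=(x_1,\dots,x_N)$ have blocks in $\mathbb R^D$, and let $\rho(z)=z/\sqrt{1+\|z\|^2}$.

Independently, draw $u_t$ uniformly from $\{\pm D^{-1/2}\}^D$ and $Z_{t,i,j}\sim\mathcal N(0,\frac{\sigma^2}DI)$, where $\sigma^2=64mG$. Set

$$\xi_{t,i,j}=Z_{t,i,j}-\frac1m\sum_{l=1}^mZ_{t,i,l},\qquad v_{t,i,j}=u_t+\xi_{t,i,j},\qquad s_t=\langle u_t,\rho(x_t)\rangle,\qquad s_0=1,$$

$$F_{i,j}(x)=\frac{\|x\|^2}{16}-\sum_{t=1}^N\Gamma(s_{t-1})\big(1+\langle v_{t,i,j},\rho(x_t)\rangle\big).$$

For every worker $i$, the average over $j$ is the same function

$$F(x)=\frac{\|x\|^2}{16}-\sum_{t=1}^N\Gamma(s_{t-1})(1+s_t),$$

and $F(0)-\inf F\le2N$.

For a unit vector $v$, the value, gradient and Hessian of $z\mapsto\langle v,\rho(z)\rangle$ have norms at most $1$, $1$ and $6$. Terms whose indices have the same parity involve disjoint blocks. Hence there is a numerical constant $\ell$ such that $F$ is $\ell$-smooth, and such that each $F_{i,j}-F$ is $\ell\sigma$-smooth whenever all $\|\xi_{t,i,j}\|\le2\sigma$. By the law of large numbers, this last event has probability tending to $1$ as $D\to\infty$.

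**The gradient is large when $s_N\le1/4$.** Take the first $t$ with $s:=s_t<1/2$, so that $\Gamma(s_{t-1})=1$. Write $\rho=\rho(x_t)$ and $\nu=\sqrt{1+\|x_t\|^2}$. Then $s^2\le\|\rho\|^2=1-\nu^{-2}$, and

$$\nabla_{x_t}F=\frac\nu8\rho-\frac A\nu(u_t-s\rho).$$

Here $A=1+\Gamma'(s)(1+s_{t+1})\ge1$ if $t<N$, and $A=1$ if $t=N$. Therefore

$$\langle\nabla_{x_t}F,\rho-u_t\rangle=\frac\nu8\big(\|\rho\|^2-s\big)+\frac A\nu\Big(1-s^2-\frac s{\nu^2}\Big).$$

The last bracket is at least $1/4$ if $s\ge0$, and at least $\nu^{-2}$ if $s<0$. If $\nu\ge2$, the two terms are at least $1/16$ and $0$. If $\nu<2$, they are at least $-1/16$ and $1/8$. Since $\|\rho-u_t\|\le2$, in both cases $\|\nabla F(x)\|\ge1/32$.

**Each block takes time $M=\lfloor m/2\rfloor$.** Divide the first $MN$ time units into $N$ phases of length $M$. If the algorithm stops earlier, treat its output as the query at all remaining times. Call a query in phase $t$ *early* if $s_l>1/4$ for some $l\ge t$.

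Consider a truncated oracle that, in phase $t$, omits the summands of $F_{i,j}$ with index greater than $t$. It agrees with the true oracle at every query that is not early. The probability that an early query occurs is therefore the same for both oracles, and we may work with the truncated one.

Fix $l$, and let $E_l$ be the event that some query in phases $1,\dots,l$ has $s_l>1/4$. Condition on the algorithm's randomness and on the random vectors of all blocks other than $l$. Answers before phase $l$ do not involve the random vectors of block $l$. Answers in phase $l$ involve them only through at most $M$ of the vectors $v_{l,i,j}$ per worker.

Given $u_l$, these vectors are exchangeable in $j$ and independent across $i$. Listed in order of first access, and padded to $M$ per worker, they therefore have the law of $W=(v_{l,i,j})_{i\in\mathcal G,\,j\le M}$. So we may regard the queries in phases $1,\dots,l$ as functions of $W$.

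Given $u_l$, the array $W$ is Gaussian, and each of its vectors has mean $u_l$. For each worker and each coordinate, the covariance is $\frac{\sigma^2}D\big(I_M-\frac1m\mathbf 1\mathbf 1^\top\big)$. Let $\mathbb P_0$ be the law under which $W$ has this covariance and mean zero, independently of $u_l$. A Gaussian shift $a$ with covariance $\Sigma$ has likelihood ratio with second moment $\exp(a^\top\Sigma^{-1}a)$. Hence

$$\mathbb E_0\Big[\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2\Big]=\exp\Big(\frac{DG}{\sigma^2}\cdot\frac{M}{1-M/m}\Big)\le e^{D/64}.$$

Under $\mathbb P_0$ the queries are independent of $u_l$. Since $\|\rho\|\le1$, Hoeffding's inequality and a union bound give $\mathbb P_0(E_l)\le GMNe^{-D/32}$. By Cauchy–Schwarz,

$$\mathbb P(E_l)\le\sqrt{GMN}\,e^{-D/128}.$$

For large $D$, the probability that a query is early or that some $\|\xi_{t,i,j}\|>2\sigma$ is thus at most $1/4$. By averaging, there is a fixed instance with all $\|\xi_{t,i,j}\|\le2\sigma$ on which an early query has probability at most $1/4$.

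**Scaling.** Set

$$\beta=\frac1\ell\min\Big\{L,\frac{\mathcal L_\pm}\sigma\Big\},\qquad\lambda=\frac{64\varepsilon}\beta,\qquad N=\Big\lfloor\frac{\beta\Delta_0}{2^{13}\varepsilon^2}\Big\rfloor,\qquad f_{i,j}(x)=\beta\lambda^2F_{i,j}(x/\lambda).$$

For small enough $c_0$ we have $N\ge1$. The function $f$ is $L$-smooth, and $f(0)-f_*\le2N\beta\lambda^2\le\Delta_0$. Each $f_{i,j}-f$ is $\mathcal L_\pm$-smooth, which implies Assumption 2.4.

With probability at least $3/4$, the algorithm either uses at least $MN$ time units or returns a point with $\|\nabla f(\hat x)\|\ge2\varepsilon$. By Markov's inequality, the latter has probability at most $1/4$. The expected time is therefore at least

$$\frac{MN}2=\Omega\Big(\frac{\Delta_0}{\varepsilon^2}\min\Big\{mL,\ \mathcal L_\pm\sqrt{\frac mG}\Big\}\Big).$$

Finally, repeat the argument with $\sigma=0$, $M=1$ and $\beta=L/\ell$. The queries in phases $1,\dots,l$ now precede every answer involving $u_l$, so Hoeffding's inequality applies directly. This gives the bound $\Omega(L\Delta_0/\varepsilon^2)$. The larger of the two bounds is $\Omega(\mathcal T)$. ∎

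### D.5 Further Details on the Comparison in Table 1

Both earlier methods need $O\big((L+\sqrt A)\Delta_0/\varepsilon^2\big)$ iterations, with different constants $A$. Let $b\le m/2$, so that $p\le1/2$.

In Theorem 2.1 of Gorbunov et al. (2023),

$$A\ge\frac3p\Big(\frac{4c\delta}p+\frac1{2G}\Big)\Big(\omega L^2+\omega L_\pm^2+\frac{(1+\omega)\mathcal L_\pm^2}b\Big).$$

Since $2\omega+1\le2/p$, this is $\Omega\big(\Lambda^2(1/G+c\delta/p)\big)$.

In Theorem 2.2 of Rammal et al. (2024), with their choice $q=b/m$ of the full-gradient probability,

$$A=\Big[8\omega(2\omega+1)(L^2+L_\pm^2)+\frac{1-q}b\Big(12\omega(2\omega+1)+\frac2q\Big)\mathcal L_\pm^2\Big]\Big(\frac1{\sqrt G}+\sqrt{8c\delta}\Big)^2.$$

Since $1/q\le1/p\le1/q+\omega$, this is $\Theta\big(\Lambda^2(1/G+c\delta)\big)$. The comparison in Table 1 therefore holds with all smoothness constants included.
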